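# On the Dimension Required for Label-Distance Preservation in Multilabel Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Keith-Norambuena and Bekios-Calfa bound the expected squared distance between projected samples, from above and below, by the Hamming distance between their label vectors. Their lower bound is informative only when the projection has at least as many dimensions as there are labels. We study how far this requirement can be reduced.

With $L$ labels, at most $k\le L/2$ labels per sample and relative distortion $\varepsilon$, a random linear map achieves dimension $O(\min\{L,\,k\log(L/k)/\varepsilon^2\})$. We prove that no representation saves more than a factor $O(\log(1/\varepsilon))$, even with label interactions of every order and a nonlinear feature map. This improves the previously available bounds by a factor of up to $\min\{k,1/\varepsilon\}$. When $L$ is polynomial in $1/\varepsilon$ and $k$ is at most a small power of $L$, we find the exact order,
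$$\min\{L,\ k^2/\varepsilon^2,\ k\log L/\varepsilon^2\}.$$
Sparse label vectors therefore form an explicit point set on which the Johnson–Lindenstrauss lemma is optimal against all maps.

## 1 Introduction

Linear Discriminant Analysis (Fisher, 1936) and its multilabel version (Wang et al., 2010) replace a feature vector by $r$ linear scores. If the scores feed a nearest-neighbor rule, distances between them should reflect differences between label sets. Two lines of work bear on how small $r$ can then be.

**Label-distance preservation.** Keith-Norambuena and Bekios-Calfa (2026, Section 5) consider features $\mathbf x=\boldsymbol\mu+Ay+\text{noise}$, with a label vector $y\in\{0,1\}^L$ and label effects $A\in\mathbb R^{d\times L}$. For $W\in\mathbb R^{d\times r}$ with orthonormal columns, they prove
$$
a\,d_H(y,y')+C_w\ \le\ \mathbb E\|W^\top(\mathbf x-\mathbf x')\|^2\ \le\ b\,d_H(y,y')+C_w. \tag{1}
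$$
Here $d_H$ is Hamming distance, $C_w$ is a noise term, and $a,b$ are the extreme eigenvalues of $A^\top WW^\top A$. Thus $a=0$ whenever $r<L$.

**Dimension reduction.** Label vectors are usually sparse, so they can be compressed by random linear maps (Hsu et al., 2009). If each sample has at most $k$ labels, the lemma of Johnson and Lindenstrauss (1984) preserves all Hamming distances up to a factor $1-\varepsilon$ in $O(k\log(eL/k)/\varepsilon^2)$ dimensions.

**Why nonlinear maps matter.** Keith-Norambuena and Bekios-Calfa (2026, Section 6.4) also allow pairwise label interactions, which they treat as a perturbation. Interactions might instead help, by cancelling interference between labels that share a small space. With interactions of all orders, the projected mean is an arbitrary function of $y$. A limit on improving (1) should therefore cover arbitrary maps.

**The gap.** The existing lower bounds do not provide this limit.

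- **Volume arguments** give $\Omega(k\log(L/k))$, with no dependence on $\varepsilon$.
- **Alon's bound** (Alon, 2003; see also Welch, 1974) concerns nearly equidistant points. Suppose $L/k\ge\varepsilon^{-3}$. Applied to single labels, it gives $\Omega(\log L/(\varepsilon^2\log(1/\varepsilon)))$. Applied to label sets that overlap in at most $\varepsilon k$ labels, it gives $\Omega(k\log(L/k)/(\varepsilon\log(1/\varepsilon)))$. The first bound misses a factor $k$, and the second a factor $1/\varepsilon$.
- **Worst-case optimality** of the Johnson–Lindenstrauss lemma is due to Larsen and Nelson (2017) and Alon and Klartag (2017). Jain (2026) proved the matching upper bound for the full parameter range. The lower bounds count point sets, and do not show that any given set is hard.
- **Restricted isometry bounds** of orders $k\log(L/k)$ and $\min\{L,k/\varepsilon^2\}$ (Foucart and Rauhut, 2013, Chapters 6 and 10) assume a linear map that is accurate on all real sparse vectors.

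**Contributions.**

1. **A bound for all label cardinalities** (Section 3). Every representation satisfying (1) with $a/b\ge1-\varepsilon$ has
$$r\ \ge\ c\min\Big\{L,\ \frac{k\log(L/k)}{\varepsilon^2\log(1/\varepsilon)}\Big\}.$$
This already holds for labels that come in $k$ mutually exclusive groups. For such labels it is the exact order when the group size is polynomial in $1/\varepsilon$.
2. **The exact order for moderate cardinalities** (Section 4). If labels co-occur freely and $k\le\min\{L,\varepsilon^{-2}\}^{\gamma}$, for an absolute $\gamma>0$, then
$$r\ \ge\ c\min\Big\{L,\ \frac{k^2}{\varepsilon^2},\ \frac{k\log(1/\varepsilon)}{\varepsilon^2}\Big\}.$$
Linear maps attain this when $L$ is polynomial in $1/\varepsilon$.
3. **An explicit hard point set** (Corollary 16). For suitable $L$ and $k$, the $N$ label vectors require $\Omega(\varepsilon^{-2}\log N)$ dimensions. We know of no earlier explicit family with this property for arbitrary maps and $\varepsilon\to0$.

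## 2 Preliminaries

### 2.1 Notation

Throughout, $L\ge2$, $1\le k\le L$ and $0<\varepsilon\le1/2$. Logarithms are natural, and $c,C$ are positive absolute constants that may change between occurrences. We write $\circ$ for the entrywise product, $\preceq$ for the semidefinite order and $M^+$ for the pseudoinverse. There are two label spaces:

- $\mathcal Y_{L,k}$ consists of the vectors in $\{0,1\}^L$ with between $1$ and $k$ ones.
- $\mathcal G_{q,k}\subseteq\mathcal Y_{qk,k}$ consists of the vectors with exactly one label from each of $k$ fixed groups of size $q$.

We identify a label vector with its support.

### 2.2 Label Embeddings

**Definition 1.** A map $f:\mathcal Y\to\mathbb R^r$ is an *$\varepsilon$-embedding* if
$$(1-\varepsilon)\,d_H(y,y')\le\|f(y)-f(y')\|^2\le d_H(y,y')\qquad\text{for all }y,y'\in\mathcal Y .$$
The least $r$ for which one exists is $r_\varepsilon(\mathcal Y)$.

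**Lemma 2 (Reduction to label embeddings).**

(i) For each $y\in\mathcal Y$, let $\xi_y$ be a square-integrable random vector in $\mathbb R^r$. Suppose that, for all $y,y'$ (possibly equal), independent draws satisfy
$$a\,d_H(y,y')+C_w\le\mathbb E\|\xi_y-\xi'_{y'}\|^2\le b\,d_H(y,y')+C_w,$$
where $a\ge(1-\varepsilon)b>0$. Then $r\ge r_\varepsilon(\mathcal Y)$.

(ii) If $A$ has full column rank and $d\ge L+r$, then every $M\in\mathbb R^{r\times L}$ is a positive multiple of $W^\top A$ for some $W$ with orthonormal columns.

*Proof.* (i) Taking $y=y'$ shows that $\operatorname{tr}\operatorname{Cov}(\xi_y)=C_w/2$ for every $y$. The middle term therefore equals $\|\mathbb E\xi_y-\mathbb E\xi_{y'}\|^2+C_w$, and $f(y)=\mathbb E\xi_y/\sqrt b$ is an $\varepsilon$-embedding.

(ii) Rescale $M$ so that $T=M(A^\top A)^{-1}M^\top\preceq I$. Choose $U\in\mathbb R^{d\times r}$ with $U^\top U=I$ and $U^\top A=0$. Then $W=A(A^\top A)^{-1}M^\top+U(I-T)^{1/2}$ satisfies $W^\top W=I$ and $W^\top A=M$. ∎

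Lower bounds on $r_\varepsilon$ thus apply to every feature model and every feature map. Upper bounds by linear maps can be realized in the setting of (1).

### 2.3 Known Upper Bounds

**Proposition 3.** The following bounds are attained by linear maps.

(i) $r_\varepsilon(\mathcal Y_{L,k})\le\min\{L,\ Ck\log(eL/k)/\varepsilon^2\}$.

(ii) If $L\le\varepsilon^{-B}$ for an integer $B\ge1$, then $r_\varepsilon(\mathcal Y_{L,k})\le64B^2k^2/\varepsilon^2$.

(iii) $r_\varepsilon(\mathcal G_{q,k})\le k\,r_\varepsilon(\mathcal Y_{q,1})$.

*Proof.* For (i), use the identity map or the Johnson–Lindenstrauss lemma, noting that $|\mathcal Y_{L,k}|\le(eL/k)^k$.

Part (ii) uses the construction of DeVore (2007). Take a prime $P$ between $4Bk/\varepsilon$ and $8Bk/\varepsilon$. The graphs of the polynomials of degree at most $B$ over $\mathbb F_P$ give $P^{B+1}\ge L$ unit vectors in $\mathbb R^{P^2}$, with inner products in $[0,B/P]$. By Gershgorin's theorem, any $2k$ of them have Gram eigenvalues in $[1-\varepsilon/2,1+\varepsilon/2]$. Use them as columns and rescale.

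For (iii), embed the groups in orthogonal subspaces. ∎

### 2.4 Matrix Entropy

For positive semidefinite matrices of trace one, let $S(\tau)=-\operatorname{tr}\tau\log\tau$ and $D(\tau\|\omega)=\operatorname{tr}\tau(\log\tau-\log\omega)$. Then $-\log\|\tau\|\le S(\tau)\le\log\operatorname{rank}\tau$.

Let $\mathcal D$ be the map that erases the off-diagonal blocks for some partition of the indices. Since $\log\mathcal D\tau$ is block diagonal,
$$S(\mathcal D\tau)-S(\tau)=D(\tau\|\mathcal D\tau).\tag{2}$$
We use two results of Lindblad (1974, 1975): $D$ is jointly convex, and $D(\mathcal D\tau\|\mathcal D\omega)\le D(\tau\|\omega)$.

## 3 A Lower Bound for All Label Cardinalities

Like Alon (2003), we take entrywise powers of a Gram matrix. In our setting these powers are not close to the identity, because many label sets overlap. We instead compare two consecutive powers. Low dimension forces their spectra to spread slowly, while the label geometry forces them to spread quickly.

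Identify $\mathcal G_{q,k}$ with $[q]^k$, where $q\ge2$, and put $N=q^k$. Let $H(x,z)$ be the fraction of coordinates on which $x$ and $z$ agree, so that $d_H=2k(1-H)$. Fix an $\varepsilon$-embedding $f:[q]^k\to\mathbb R^r$. In Sections 3.1 and 3.2 we assume $\varepsilon\le1/4$.

### 3.1 Entrywise Powers of the Gram Matrix

**Lemma 4 (Normalization).** There are unit vectors $u_x\in\mathbb R^{r+1}$ whose Gram matrix $G$ satisfies $|G-H|\le4\varepsilon$ entrywise. Moreover, $G(x,z)\ge1-2/k$ when $x$ and $z$ differ in at most one coordinate.

*Proof.* Translate $f$ to have mean zero. Write $\|f(x)-f(z)\|^2/(2k)=1-H(x,z)-e(x,z)$, where $0\le e\le\varepsilon$. Every row of $H$ has mean $1/q$, so centering rows and columns gives
$$|\langle f(x),f(z)\rangle/k+1/q-H(x,z)|\le2\varepsilon .$$
The Gram matrix of the vectors $\tilde u_x=(f(x)/\sqrt k,\,q^{-1/2})$ is thus within $2\varepsilon$ of $H$. Passing to $u_x=\tilde u_x/\|\tilde u_x\|$ changes each entry by at most $2\varepsilon$. For neighbors,
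$$\|u_x-u_z\|^2\le\frac{\|\tilde u_x-\tilde u_z\|^2}{\|\tilde u_x\|\,\|\tilde u_z\|}\le\frac4k.\qquad∎$$

Fix an integer $p\ge0$ and a real $R\ge1$. Define the positive semidefinite matrices
$$\rho=G^{\circ p}/N,\qquad\sigma=G^{\circ(p+1)}/N=G\circ\rho ,$$
both of trace one. For $i\ge0$, let $\rho_i$ be the spectral part of $\rho$ with eigenvalues in $(2^{-i-1},2^{-i}]$. Let $P_i$ project onto the eigenvectors of $\sigma$ with eigenvalues at least $2^{-i}/R$. Summing a geometric series for each eigenvalue of $\sigma$ gives
$$\sum_i2^{-i}\operatorname{rank}P_i\le2R.\tag{3}$$
We bound the following quantity from both sides:
$$Q=\sum_iQ_i,\qquad Q_i=\operatorname{tr}\big(P_i(H\circ\rho_i)\big).$$

**Lemma 5 (Slow spreading in low dimension).**
$$Q\ \ge\ 1-\frac2R\Big(1+\frac r{p+1}\Big)-4\varepsilon\sqrt{2R}.$$

*Proof.* Give the homogeneous polynomials of degree $p$ in $t_1,\dots,t_{r+1}$ the orthonormal basis $e_\alpha=\sqrt{p!/\alpha!}\;t^\alpha$. Let $T_p$ send a polynomial $h$ to the vector $(h(u_x)/\sqrt N)_x$. Then $\rho=T_pT_p^\top$ and $\sigma=T_{p+1}T_{p+1}^\top$.

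Let $M_j$ be multiplication by $t_j$. It sends $e_\alpha$ to $\sqrt{(\alpha_j+1)/(p+1)}$ times a basis vector, so
$$\sum_jM_j^\top M_j=\Big(1+\frac r{p+1}\Big)I.$$
With $F_j=\operatorname{diag}((u_x)_j)$ we have $F_jT_p=T_{p+1}M_j$, and $G\circ X=\sum_jF_jXF_j$ for every matrix $X$. Since $T_{p+1}^\top\sigma^+T_{p+1}$ is an orthogonal projector,
$$
\operatorname{tr}\big(\sigma^+(G\circ\rho^2)\big)\le\sum_j\operatorname{tr}\big(M_jT_p^\top T_pM_j^\top\big)=1+\frac r{p+1}.
$$

Now $0\preceq G\circ\rho_i\preceq\sigma$. On the range of $\sigma$ we have $I-P_i\preceq(2^{-i}/R)\,\sigma^+$. Also $\sum_i2^{-i}\rho_i\preceq2\rho^2$. Together these give
$$
1-\sum_i\operatorname{tr}\big(P_i(G\circ\rho_i)\big)=\sum_i\operatorname{tr}\big((I-P_i)(G\circ\rho_i)\big)\le\frac2R\Big(1+\frac r{p+1}\Big).
$$
By Cauchy–Schwarz and (3), replacing $G$ by $H$ on the left changes it by at most
$$
4\varepsilon\sum_i\|P_i\|_F\|\rho_i\|_F\le4\varepsilon\sum_i\sqrt{2^{-i}\operatorname{rank}P_i\cdot\operatorname{tr}\rho_i}\le4\varepsilon\sqrt{2R}.\qquad∎
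$$

### 3.2 Expansion in Label Space

Let $\mathcal D_a$ erase the entries $(x,z)$ of a matrix for which $x_a\ne z_a$. Then $H\circ X=\frac1k\sum_a\mathcal D_aX$. In particular, $0\le Q_i\le\operatorname{tr}\rho_i$.

**Lemma 6 (Fast spreading in label space).**

(i) $Q\le4R/q+4p/k$.

(ii) If $Q>0$, then $S(\rho)\ge k\big(Q\log\frac{qQ}{2R}-\log4\big)$.

*Proof.* (i) Let $\Pi_a$ be the orthogonal projector that averages over coordinate $a$. Then
$$\rho_i\preceq2\Pi_a\rho_i\Pi_a+2(I-\Pi_a)\rho_i(I-\Pi_a).$$
The matrix $\Pi_a\rho_i\Pi_a$ has the form $q^{-1}\mathbf 1\mathbf 1^\top\otimes X$ with $\|X\|\le2^{-i}$, and $\mathcal D_a$ maps it to $q^{-1}I\otimes X$. By (3),
$$\sum_i\operatorname{tr}(P_i\,\mathcal D_a\rho_i)\le4R/q+2\big(1-\operatorname{tr}(\Pi_a\rho)\big).$$
Here $\operatorname{tr}(\Pi_a\rho)$ is the average of $G(x,z)^p$ over pairs that agree outside coordinate $a$. By Lemma 4 and the inequality $1-t^p\le p(1-t)$ on $[-1,1]$, it is at least $1-2p/k$. Averaging over $a$ proves (i).

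(ii) Consider an index $i$ with $\rho_i\ne0$. Put $\tau_i=\rho_i/\operatorname{tr}\rho_i$, $d_i=\operatorname{rank}\rho_i$, $d_i'=\operatorname{rank}P_i$ and $\theta_{ia}=\operatorname{tr}(P_i\,\mathcal D_a\tau_i)$. The nonzero eigenvalues of $\tau_i$ are within a factor two of each other, so $S(\tau_i)\ge\log(d_i/2)$.

The matrix $\mathcal D_a\tau_i$ has rank at most $qd_i$, and its $d_i'$ largest eigenvalues sum to at least $\theta_{ia}$. If $d_i'\le qd_i$, splitting its spectrum into these eigenvalues and the rest gives
$$S(\mathcal D_a\tau_i)\le\log2+\log(qd_i)-\theta_{ia}\log(qd_i/d_i').$$
If $d_i'>qd_i$, the same bound follows from the rank alone. Terms with $\theta_{ia}=0$ are read as zero. By (2),
$$D(\tau_i\|\mathcal D_a\tau_i)\le\log(4q)-\theta_{ia}\log(qd_i/d_i').\tag{4}$$

The maps $\mathcal D_a$ commute. Write $\mathcal D_{<a}=\mathcal D_1\cdots\mathcal D_{a-1}$ and $\mathcal D=\mathcal D_1\cdots\mathcal D_k$. Telescoping (2) and using monotonicity,
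$$
D(\tau_i\|\mathcal D\tau_i)=\sum_aD(\mathcal D_{<a}\tau_i\,\|\,\mathcal D_{<a}\mathcal D_a\tau_i)\le\sum_aD(\tau_i\|\mathcal D_a\tau_i).
$$
Since $\mathcal D\rho=I/N$, convexity and (4) give
$$
k\log q-S(\rho)=D(\rho\|\mathcal D\rho)\le k\log(4q)-k\sum_iQ_i\log(qd_i/d_i').
$$
Finally, $Q_i\le2^{-i}d_i$, so $\sum_iQ_id_i'/d_i\le2R$ by (3). By Jensen's inequality, the last sum in the display is at least $Q\log\frac{qQ}{2R}$. ∎

### 3.3 Dimension Theorem

**Theorem 7 (Grouped labels).** For all $q\ge2$, $k\ge1$ and $0<\varepsilon\le1/2$,
$$r_\varepsilon(\mathcal G_{q,k})\ \ge\ c\,k\min\Big\{q,\ \frac{\log q}{\varepsilon^2\log(1/\varepsilon)}\Big\}.$$

*Proof.* The Gilbert–Varshamov bound provides at least $q^{k/6}$ words that pairwise differ in more than $k/4$ coordinates. Their images are $\sqrt k/2$-separated and lie in a ball of radius $\sqrt{2k}$. Comparing volumes gives $q^{k/6}\le7^r$. This proves the theorem when $q<256$ or $\varepsilon>2^{-7}$.

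In the remaining case, choose
$$R=\min\Big\{\frac q{16},\frac1{512\,\varepsilon^2}\Big\}\ge16,\qquad p=\Big\lfloor\frac{16r}R\Big\rfloor .$$
Lemma 5 gives $Q\ge1/2$, and then Lemma 6(i) gives $p\ge k/16$. Hence $r\ge Rp/16\ge ck\min\{q,\varepsilon^{-2}\}$. This suffices when $q<\varepsilon^{-4}$.

If $q\ge\varepsilon^{-4}$, then $R=1/(512\varepsilon^2)$ and $qQ/(2R)\ge128\sqrt q$. Lemma 6(ii) gives $S(\rho)\ge\frac k4\log q$. On the other hand, $\rho=T_pT_p^\top$ has rank at most $\binom{r+p}p$, and $r/p\le R/8$ because $p\ge1$. Therefore
$$S(\rho)\le p\log\big(e(1+r/p)\big)\le p\log R\le2p\log(1/\varepsilon).$$
So $p\ge k\log q/(8\log(1/\varepsilon))$, and $r\ge Rp/16$ completes the proof. ∎

### 3.4 Consequences and the Single-Label Case

**Corollary 8 (All cardinalities).** For $k\le L/2$,
$$
c\min\Big\{L,\frac{k\log(L/k)}{\varepsilon^2\log(1/\varepsilon)}\Big\}\le r_\varepsilon(\mathcal Y_{L,k})\le C\min\Big\{L,\frac{k\log(L/k)}{\varepsilon^2}\Big\}.
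$$

*Proof.* Apply Theorem 7 with $q=\lfloor L/k\rfloor$, and Proposition 3(i). ∎

**Corollary 9 (Exact order for grouped labels).** If $q\le\varepsilon^{-B}$, then $r_\varepsilon(\mathcal G_{q,k})=\Theta_B(k\min\{q,\varepsilon^{-2}\})$.

*Proof.* Combine Theorem 7 with Proposition 3. ∎

**Remark 10.** For $k=1$, Theorem 7 is Alon's bound for the simplex. By Proposition 3(iii), improving the order in Theorem 7 for any $k$ would also improve that bound.

## 4 The Exact Order for Moderate Label Cardinalities

By Corollary 9, grouped labels cannot remove the factor $\log(1/\varepsilon)$ from Corollary 8. We now use the freedom to combine any $k$ labels.

We plant two label sets whose members have correlated images, which produces large distortion for an additive map. Every embedding is additive up to a remainder of size about $\sqrt\varepsilon$. That remainder is much larger than $\varepsilon$, so the main task is to show that it cannot cancel the planted correlation.

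### 4.1 Approximate Additivity

Fix an $\varepsilon$-embedding $f:\mathcal Y_{L,k}\to\mathbb R^r$. Put $n=\lfloor L/2\rfloor$ and name $2n$ of the labels $\Omega=\{\pm1,\dots,\pm n\}$. Let $\mu$ be the uniform measure on $\Omega$. We write $\nu(g)$ for the integral of $g$ against a measure $\nu$, and $\|g\|_1,\|g\|_2$ for norms with respect to $\mu$.

Consider tuples $x$ of at most $k$ elements of $\Omega$. Call $x$ *simple* if its entries have distinct absolute values. For a nonempty simple tuple, set
$$F(x)=\big(f(\{x_a\}_a)-f(\{-x_a\}_a)\big)/\sqrt2 .$$
Write $v_i=F(i)$, so that $v_{-i}=-v_i$ and $1-\varepsilon\le\|v_i\|^2\le1$. For every other tuple, set $F(x)=\sum_av_{x_a}$. Let $Y(x)=\sum_a\operatorname{sgn}(x_a)e_{|x_a|}\in\mathbb R^n$, and define
$$
\begin{aligned}
\Psi(x,z)&=\langle F(x),F(z)\rangle-\langle Y(x),Y(z)\rangle,\\
\Gamma_{ij}&=\Psi(i,j),\\
\mathcal E(x,z)&=\Psi(x,z)-\sum_{a,b}\Gamma_{x_az_b}.
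\end{aligned}
$$
All three change sign when their first argument is negated.

A function *factors with norm $\lambda$* if it equals $\langle U(x),V(z)\rangle$ for vector-valued $U,V$ with $\max\|U\|\cdot\max\|V\|\le\lambda$. These norms are subadditive, by rescaling and concatenating the vectors.

**Lemma 11.** We have $|\Gamma_{ij}|\le\varepsilon$. Also $|\Psi|\le k\varepsilon$ on pairs of simple tuples, and $|\Psi|\le k^2\varepsilon$ on all pairs. The remainder satisfies $|\mathcal E|\le2k^2\varepsilon$ and factors with norm $4k^2\sqrt\varepsilon$.

*Proof.* For nonempty simple tuples, $4\langle F(x),F(z)\rangle$ is a sum of two squared distances between images minus two others. The same expression in Hamming distances equals $4\langle Y(x),Y(z)\rangle$. Each squared distance falls short of the Hamming distance by an amount in $[0,2k\varepsilon]$, or in $[0,2\varepsilon]$ for single labels. This proves the first two bounds. The third follows by expanding non-simple tuples into their entries, and the bound on $|\mathcal E|$ follows from it.

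Let $\Delta(x)=F(x)-\sum_av_{x_a}$. Since $Y$ is additive,
$$\|\Delta(x)\|^2=\Psi(x,x)-2\sum_a\Psi(x,x_a)+\sum_{a,b}\Gamma_{x_ax_b}\le4k^2\varepsilon .$$
Moreover, $\mathcal E(x,z)=\langle\Delta(x),F(z)\rangle+\langle\sum_av_{x_a},\Delta(z)\rangle$, and both $F(z)$ and $\sum_av_{x_a}$ have norm at most $k$. ∎

### 4.2 A Test Kernel

In this subsection, assume $\varepsilon\le1/6$ and $n\ge12r$. Let $\Sigma=\mathbb E_{i\sim\mu}v_iv_i^\top$ and
$$\psi_{ij}=\sqrt r\;v_i^\top(I+r\Sigma)^{-1}v_j .$$
For $\mathcal I\subseteq\Omega$ and a positive function $g$ on $\Omega$, define
$$J(\mathcal I,g)=\mathbb E_{i,j\sim\mu}\,\mathbf 1_{\mathcal I}(i)\,g(j)\,\psi_{ij}\Gamma_{ij}.$$

**Lemma 12.**

(i) The kernel $\psi$ is odd in each argument. It satisfies $|\psi|\le\sqrt r$ and $\mu(\psi_{\cdot j}^2)\le1$ for every $j$. Its operator norm on $L^2(\mu)$ is at most $r^{-1/2}$.

(ii) $J(\mathcal I,g)\le\varepsilon\sqrt{\mu(\mathcal I)}\,\|g\|_1$.

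(iii) $J(\Omega,1)\ge1/(4\sqrt r)$. In particular, $r^{-1/2}\le4\varepsilon$.

*Proof.* Let $\lambda_1,\dots,\lambda_r$ be the eigenvalues of $\Sigma$. The nonzero eigenvalues of the operator $\psi$ are among the numbers $\sqrt r\lambda_t/(1+r\lambda_t)$. Also $\mu(\psi_{\cdot j}^2)\le\max_tr\lambda_t/(1+r\lambda_t)^2$. This gives (i), and (ii) follows by Cauchy–Schwarz in $i$.

For (iii), Cauchy–Schwarz gives
$$
\mathbb E\,\psi_{ij}\langle v_i,v_j\rangle=\sqrt r\sum_t\frac{\lambda_t^2}{1+r\lambda_t}\ge\frac{(\operatorname{tr}\Sigma)^2}{\sqrt r\,(1+\operatorname{tr}\Sigma)}\ge\frac1{3\sqrt r}.
$$
The term $\mathbb E\,\psi_{ij}\langle Y(i),Y(j)\rangle$ is at most $\sqrt r/n\le1/(12\sqrt r)$. The last assertion follows by comparing with (ii). ∎

Fix $s\in[1,k]$. From here on, $\tilde O(X)$ denotes a quantity of absolute value at most $Ck^Ce^{Cs}X$, with $C$ absolute. The next lemma bounds $J$ up to the contribution of a much smaller set of labels.

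**Lemma 13 (Reduction to fewer labels).** Let $\mathcal I=-\mathcal I$ have measure $\pi=\mu(\mathcal I)\ge k^{-4}$, and let $g>0$. There is a random pair $(\mathcal I',g')$, with $\mathcal I'=-\mathcal I'\subseteq\mathcal I$ and $g'>0$, such that
$$\mu(\mathcal I')\le\pi/16,\qquad\mathbb Eg'=g,\qquad\mathbb E\|g'\|_2^2\le e^{s\sqrt\pi}\|g\|_2^2,$$
and
$$
J(\mathcal I,g)\le\mathbb EJ(\mathcal I',g')+\frac{\sqrt2\,\varepsilon\,\pi^{1/4}}{\sqrt{ks}}\,\|g\|_1+\tilde O\big(\varepsilon^{7/6}\|g\|_2\big).
$$

The proof, in Appendix A, constructs the planted distribution. It bounds the mean of $\mathcal E$ by combining the small factorization norm of $\mathcal E$ with the small operator norm of $\psi$.

### 4.3 Sharp Lower Bound

**Theorem 14 (Freely co-occurring labels).** There are absolute constants $c,\gamma>0$ such that, whenever $k\le\min\{L,\varepsilon^{-2}\}^\gamma$,
$$r_\varepsilon(\mathcal Y_{L,k})\ \ge\ c\min\Big\{L,\ \frac{k^2}{\varepsilon^2},\ \frac{k\log(1/\varepsilon)}{\varepsilon^2}\Big\}.$$

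*Proof.* We choose $\gamma$ first and then a small absolute $\varepsilon_0$. If $\max\{\varepsilon,L^{-1/2}\}>\varepsilon_0$, the minimum in the statement is bounded and the claim is trivial. If $\varepsilon<L^{-1/2}$, increase $\varepsilon$ to $L^{-1/2}$, where the minimum already equals $L$. So we may assume $L^{-1/2}\le\varepsilon\le\varepsilon_0$ and $k\le\varepsilon^{-2\gamma}$. We may also assume $n\ge12r$, since otherwise $r\ge L/36$.

Put $s=\min\{k,\gamma\log(1/\varepsilon)\}$, which is at least $1$ when $\varepsilon_0$ is small. Start from $(\mathcal I_0,g_0)=(\Omega,1)$ and apply Lemma 13 until $\mu(\mathcal I_t)<k^{-4}$. Keep the pair fixed after that.

Step $t$, if it is taken, starts from a set of measure at most $16^{-t}$. So there are at most $1+\log_2k$ steps, and for every $t$,
$$\mathbb E\|g_t\|_1=1,\qquad\mathbb E\|g_t\|_2^2\le e^{2s}.$$
By Lemma 12(ii), the final pair contributes at most $\varepsilon/k^2\le\varepsilon/\sqrt{ks}$ in expectation. Summing over the steps,
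$$
\frac1{4\sqrt r}\le J(\Omega,1)\le(2\sqrt2+1)\frac{\varepsilon}{\sqrt{ks}}+\tilde O(\varepsilon^{7/6}).
$$
The last term is at most $C\varepsilon^{7/6-3C\gamma}$, where $C$ does not depend on $\gamma$. For small $\gamma$ and $\varepsilon_0$, this is at most $\varepsilon^{1+2\gamma}\le\varepsilon/\sqrt{ks}$. Hence $r\ge ks/(400\,\varepsilon^2)$. ∎

**Corollary 15 (Exact order).** If $L\le\varepsilon^{-B}$ and $k\le\min\{L,\varepsilon^{-2}\}^\gamma$, then
$$r_\varepsilon(\mathcal Y_{L,k})=\Theta_B\Big(\min\Big\{L,\ \frac{k^2}{\varepsilon^2},\ \frac{k\log L}{\varepsilon^2}\Big\}\Big),$$
and a linear map attains this order.

*Proof.* Combine Theorem 14 with Proposition 3(i) and (ii), using $\log L\le B\log(1/\varepsilon)$. ∎

**Corollary 16 (An explicit hard point set).** Let $L=\lceil\varepsilon^{-3}\rceil$ and $\log(1/\varepsilon)\le k\le\varepsilon^{-2\gamma}$, and put $N=|\mathcal Y_{L,k}|$. Every map that preserves the squared Euclidean distances of $\mathcal Y_{L,k}$ up to a factor $1-\varepsilon$ has target dimension $\Omega(\varepsilon^{-2}\log N)$.

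*Proof.* On binary vectors, squared Euclidean distance is Hamming distance. We may take $\gamma\le1/4$, so that $L\ge ck\log(1/\varepsilon)/\varepsilon^2$. Now apply Theorem 14 and the bound $\log N\le Ck\log(1/\varepsilon)$. ∎

## 5 Discussion

### 5.1 Connections to Existing Methods

**Polynomial and entropy methods.** Entrywise powers of Gram matrices go back to Welch (1974) and Alon (2003). The quantity $D(\rho\|\mathcal D\rho)$ in Lemma 6 is the relative entropy of coherence of Baumgratz et al. (2014).

**Planted structure and discrepancy.** Gamarnik (2020) relates restricted isometries to the absence of homogeneous patterns among column inner products. The weighting in Appendix A follows dependent random choice (Fox and Sudakov, 2011). Testing a matrix of small factorization norm against a kernel of small discrepancy is a standard method in communication complexity (Linial and Shraibman, 2009).

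**Nonlinear embeddings of sparse vectors.** Silwal et al. (2025) give nonlinear embeddings of nonnegative sparse vectors in $\ell_p$. They also prove lower bounds for oblivious linear and smooth maps that preserve most norms. Our lower bounds place no restriction on the map.

### 5.2 Practical Implications

**Choosing the projection dimension.** The requirement $r\ge L$ in (1) is necessary, up to a constant, whenever $\varepsilon\le\sqrt{k/L}$. For larger $\varepsilon$, Corollary 8 gives the required dimension up to a factor $\log(1/\varepsilon)$.

**Interactions and learned features.** In the range of Corollary 15, interactions and nonlinear encoders save at most a constant factor over a linear projection.

**Co-occurrence structure.** Take $q=\lceil\varepsilon^{-3}\rceil$ and $k\le\varepsilon^{-2\gamma}$. The sets $\mathcal G_{q,k}$ and $\mathcal Y_{qk,k}$ have comparable log-cardinality. Yet the second needs more dimensions, by a factor of order $\min\{k,\log(1/\varepsilon)\}$.

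### 5.3 Limitations and Open Questions

Outside the ranges of Corollaries 9 and 15, our upper and lower bounds can differ by a factor $\log(1/\varepsilon)$. We do not know whether Theorem 14 holds for all $k$. We also do not know whether, for large $k$, its $\log(1/\varepsilon)$ can be replaced by $\log(L/k)$ when $L$ is superpolynomial in $1/\varepsilon$.

The exponent $\gamma$ given by the proof is small, and no constants have been optimized. Like (1), our results concern every pair of label vectors. Guarantees for most pairs under a label distribution may need fewer dimensions.

## 6 Conclusion

Label sparsity reduces the dimension needed for label-distance preservation from $L$ to order $k\log(L/k)/\varepsilon^2$, whenever that is smaller. No feature model or representation improves on this by more than a factor $O(\log(1/\varepsilon))$. For polynomially small distortion and moderate label cardinality, the exact order is attained by linear projections.

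## Appendix A Proof of Lemma 13

By homogeneity, assume $\|g\|_1=1$. For a kernel $K$, we write $K_i$ for the function $j\mapsto K_{ij}$.

**Step 1: Kernels.** Let $\alpha$ be the uniform measure on $\mathcal I$, and set
$$\theta=\frac{s\sqrt\pi}{2k}\in\Big[\frac1{2k^3},\frac12\Big],\qquad\phi=\sqrt{\theta\pi}\,\psi .$$
Lemma 12 gives $|\phi|\le\sqrt r$ and $\alpha(\phi_{\cdot j}^2)\le\theta$ for every $j$. For scalar or vector-valued $U,V$, it also gives
$$
\big|\mathbb E_{i\sim\alpha,\,j\sim\mu}\,\phi_{ij}\langle U(i),V(j)\rangle\big|\le r^{-1/2}\|U\|_{L^2(\alpha)}\|V\|_{L^2(\mu)}.\tag{5}
$$
Recall that $r^{-1/2}\le4\varepsilon$. Define
$$
\begin{aligned}
h_{ij}&=\min\{\phi_{ij}^2,|\phi_{ij}|\}, & m_{ij}&=\min\{\phi_{ij}^2,|\phi_{ij}|^{3/2}\},\\
w_{ij}&=1+h_{ij}-\alpha(h_{\cdot j}), & K_{ij}&=w_{ij}+\phi_{ij}.
\end{aligned}
$$
The kernels $h,m,w$ are even in $i$. Since $|\phi|-h\le1/4$ and $\alpha(h_{\cdot j})\le1/2$, both $w$ and $K$ are at least $1/4$. Using $h^2\le\phi^2$ and the oddness of $\phi$, we have for every $j$
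$$\alpha(w_{\cdot j})=\alpha(K_{\cdot j})=1,\qquad\alpha(w_{\cdot j}^2)\le\alpha(K_{\cdot j}^2)\le1+2\theta.\tag{6}$$

**Step 2: The planted distribution.** For a tuple $x$ with entries in $\mathcal I$, put
$$g_x=g\prod_aK_{x_a},\qquad\bar g_x=g\prod_aw_{x_a},\qquad Z_x=\mu(g_x),\qquad\nu_x=g_x\mu/Z_x .$$
Suppose $x$ has at most $k$ entries, drawn independently from $\alpha$. Then (6) gives
$$\mathbb Eg_x=\mathbb E\bar g_x=g,\qquad\mathbb E\|\bar g_x\|_2^2\le\mathbb E\|g_x\|_2^2\le e^{s\sqrt\pi}\|g\|_2^2.\tag{7}$$
Define a probability measure on $\mathcal I^k\times\Omega^k$ by
$$\mathbb P(x,z)=\alpha^{\otimes k}(x)\,Z_x\,\nu_x^{\otimes k}(z).$$

For $x'\in\mathcal I^{k-1}$, call $i\in\mathcal I$ *heavy* if $\mu(\bar g_{x'}m_i)>16\theta\,\mu(\bar g_{x'})$, and *light* otherwise. This depends only on the absolute values of $i$ and of the entries of $x'$. Since $\alpha(m_{\cdot j})\le\theta$, Markov's inequality shows that the heavy labels have $\alpha$-measure at most $1/16$.

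Draw $x'\sim\alpha^{\otimes(k-1)}$. Let $\mathcal I'$ be its set of heavy labels, and let $g'=\bar g_{x'}$. By (7), only the inequality for $J$ remains to be proved.

For $x\in\mathcal I^k$, let $T$ be the set of positions $a$ such that $x_a$ is light for the other $k-1$ entries. Let $x_T$ be the corresponding subtuple. Changing signs in $x$ does not change $T$. We estimate the three terms in
$$
\mathbb E_{\mathbb P}\sum_{a\in T}\sum_{b=1}^k\Gamma_{x_az_b}=\mathbb E_{\mathbb P}\Psi(x_T,z)-\mathbb E_{\mathbb P}\,\mathcal E(x_T,z).\tag{8}
$$
Below, an expectation over $x'$ or $i$ refers to independent $x'\sim\alpha^{\otimes(k-1)}$ and $i\sim\alpha$.

**Step 3: The additive term.** By exchangeability, the left side of (8) equals
$$k^2\,\mathbb E_{x',i}\,\mathbf 1[i\notin\mathcal I']\;\mu(g_{x'}K_i\Gamma_i).$$
Averaging over the signs in $x'$ replaces $g_{x'}$ by $\bar g_{x'}$. Averaging over the sign of $i$ replaces $K_i\Gamma_i$ by $\phi_i\Gamma_i$. Since $\mathbb Eg'=g$, the result is
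$$k^2\sqrt{\theta/\pi}\,\big(J(\mathcal I,g)-\mathbb EJ(\mathcal I',g')\big).\tag{9}$$

**Step 4: The distortion term.** By Cauchy–Schwarz,
$$\mathbb P(x\text{ is not simple})\le(\mathbb E_{\alpha^{\otimes k}}Z_x^2)^{1/2}\,\frac{k}{\sqrt{\pi n}}.$$
Since $Z_x\max_j\nu_x(j)\le\|g_x\|_2/\sqrt{2n}$, we also have
$$\mathbb P(z\text{ is not simple})\le k^2\,\mathbb E_{\alpha^{\otimes k}}\|g_x\|_2/\sqrt{2n}.$$
Both probabilities are $\tilde O(\varepsilon\|g\|_2)$, by (7) and $n^{-1/2}\le4\varepsilon$. Lemma 11 now yields
$$|\mathbb E_{\mathbb P}\Psi(x_T,z)|\le k\varepsilon+\tilde O(\varepsilon^2\|g\|_2).\tag{10}$$

**Step 5: Splitting the remainder.** Let $x^{[a]}$ be $x$ with its first $a$ entries negated, and put
$$\mathcal E_a(x,z)=\mathcal E(x^{[a-1]}_T,z)-\mathcal E(x^{[a]}_T,z).$$
Then $\sum_a\mathcal E_a=2\mathcal E(x_T,z)$. Each $\mathcal E_a$ has four properties:

- it is odd in $x_a$;
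- it vanishes unless $a\in T$;
- it is bounded by $4k^2\varepsilon$;
- it factors with norm $8k^2\sqrt\varepsilon$.

Steps 6 and 7 show that
$$\mathbb E_{\mathbb P}\,\mathcal E_a=\tilde O(\varepsilon^{7/6}\|g\|_2).\tag{11}$$
Fix $a$. Write $i=x_a$, let $x'$ consist of the other entries, and abbreviate $\nu=\nu_{x'}$ and $Z=Z_{x'}$. Then $Z_x=Z\,\nu(K_i)$. Let $\chi=\mathbf 1[\nu(m_i)\le32\theta]$, which is even in $i$.

**Step 6: The part where $\chi=0$.** First, for any fixed function $U$ on $\Omega$,
$$\mathbb E_{x'}\big|\mu\big((g_{x'}-\bar g_{x'})U\big)\big|\le k\,e^{s/2}\,r^{-1/2}\,\|gU\|_2.\tag{12}$$
To prove this, write
$$g_{x'}-\bar g_{x'}=\sum_t\phi_{x'_t}\,g\prod_{u<t}K_{x'_u}\prod_{u>t}w_{x'_u}.$$
In term $t$, integrate over $x'_t$ using (5), and then over the other entries using (6).

Apply (12) with $U=m_i-16\theta$ and average over $i$. Since $m^2\le|\phi|^3$, we have $\alpha((m_{\cdot j}-16\theta)^2)\le\sqrt r+64$ for every $j$. Therefore
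$$
\mathbb E_{x',i}\big|\mu\big((g_{x'}-\bar g_{x'})(m_i-16\theta)\big)\big|=\tilde O(r^{-1/4}\|g\|_2)=\tilde O(\varepsilon^{1/2}\|g\|_2).\tag{13}
$$

Suppose that $i$ is light and $\chi=0$. Since $K\le2+2m$, we have $\nu(K_i)\le2\nu(m_i)/\theta$. Lightness then gives
$$
\mu\big((g_{x'}-\bar g_{x'})(m_i-16\theta)\big)\ge Z\big(\nu(m_i)-16\theta\big)\ge\frac{Z\,\nu(m_i)}2\ge\frac{\theta Z_x}4 .
$$
By (13) and $1/\theta\le2k^3$, this event has $\mathbb P$-probability $\tilde O(\varepsilon^{1/2}\|g\|_2)$. As $\mathcal E_a$ vanishes for heavy $i$,
$$\mathbb E_{\mathbb P}(1-\chi)\mathcal E_a=\tilde O(\varepsilon^{3/2}\|g\|_2).$$

**Step 7: The part where $\chi=1$.** Define the probability measures $\nu_i^+=K_i\nu/\nu(K_i)$ and $\nu_i^0=w_i\nu/\nu(w_i)$. Then
$$\mathbb E_{\mathbb P}\,\chi\mathcal E_a=\mathbb E_{x',i}\,Z\chi\,\nu(K_i)\int\mathcal E_a\,d(\nu_i^+)^{\otimes k}.$$
We have $\nu(K_i)(\nu_i^+-\nu_i^0)=\phi_i\nu-\nu(\phi_i)\nu_i^0$. Telescoping over the entries of $z$ therefore gives
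$$
\nu(K_i)(\nu_i^+)^{\otimes k}=\nu(w_i)(\nu_i^0)^{\otimes k}+\eta_i+\sum_{b=1}^k(\nu_i^+)^{\otimes(b-1)}\otimes(\phi_i\nu)\otimes(\nu_i^0)^{\otimes(k-b)},
$$
where the signed measure $\eta_i$ has total variation norm at most $(k+1)|\nu(\phi_i)|$.

The first measure on the right is even in $i$, while $\chi\mathcal E_a$ is odd. It contributes zero.

By (5), $Z\,\mathbb E_i|\nu(\phi_i)|\le4\varepsilon\|g_{x'}\|_2$. So $\eta_i$ contributes $\tilde O(\varepsilon^2\|g\|_2)$.

For term $b$ of the sum, let $z'$ be $z$ without entry $b$. Let $\Lambda_i(z')$ be the density of $(\nu_i^+)^{\otimes(b-1)}\otimes(\nu_i^0)^{\otimes(k-b)}$ with respect to $\nu^{\otimes(k-1)}$. For fixed $x'$, the contribution is
$$
\mathbb E_{z'\sim\nu^{\otimes(k-1)}}\ \mathbb E_{i\sim\alpha,\,j\sim\mu}\ \chi\,\Lambda_i(z')\,\phi_{ij}\,g_{x'}(j)\,\mathcal E_a(x,z),\qquad z_b=j.\tag{14}
$$

We need a moment bound for $\Lambda_i$. For $t\ge-1$,
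$$0\le(1+t)^{3/2}-1-\tfrac32t\le C\min\{t^2,|t|^{3/2}\}.$$
Let $u$ be $K_i$ or $w_i$, so that $|u-1|\le2|\phi_i|+\theta$. Apply the upper bound with $t=u-1$ and the lower bound with $t=\nu(u)-1$. When $\chi=1$, this gives
$$\nu(u^{3/2})-\nu(u)^{3/2}\le C\big(\nu(m_i)+\theta\big)\le C\theta .$$
Since $\nu(u)\ge1/4$, it follows that
$$\chi\,\mathbb E_{z'}\Lambda_i^{3/2}\le(1+C\theta)^k\le e^{Cs}.\tag{15}$$

Split (14) according to the size of $\Lambda_i$.

- Where $\Lambda_i\le\varepsilon^{-1/3}$, fix $z'$, insert the factorization of $\mathcal E_a$ and apply (5). This part is at most
$$4\varepsilon\cdot\varepsilon^{-1/3}\cdot8k^2\sqrt\varepsilon\;\|g_{x'}\|_2=32k^2\varepsilon^{7/6}\|g_{x'}\|_2 .$$
- Where $\Lambda_i>\varepsilon^{-1/3}$, inequality (15) gives $\chi\,\mathbb E_{z'}\Lambda_i\mathbf 1[\Lambda_i>\varepsilon^{-1/3}]\le e^{Cs}\varepsilon^{1/6}$. Since $|\mathcal E_a|\le4k^2\varepsilon$ and $\alpha(|\phi_{\cdot j}|)\le1$, this part is at most $4k^2e^{Cs}\varepsilon^{7/6}\|g_{x'}\|_1$.

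Average over $x'$ using (7), and sum over $b$. Together with Step 6, this proves (11).

**Step 8: Combining.** Substituting (9), (10) and (11) into (8) gives
$$
k^2\sqrt{\theta/\pi}\,\big(J(\mathcal I,g)-\mathbb EJ(\mathcal I',g')\big)\le k\varepsilon+\tilde O(\varepsilon^{7/6}\|g\|_2).
$$
The coefficient on the left equals $k^{3/2}s^{1/2}\pi^{-1/4}/\sqrt2$, which is at least $1/\sqrt2$. Dividing by it proves the lemma. ∎
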